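# How Random Must the Design Be? Sharp Rates for Variance Estimation in High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with more predictors than observations and unstructured coefficients, the residual variance cannot be estimated consistently from a fixed full-rank design. Under a Gaussian design, the random-effects maximum likelihood estimator (MLE) estimates it at the parametric rate. We determine what happens in between, when the design is drawn from a list of $N$ matrices. We assume Gaussian errors, bounded signal strength, $n\le p=O(n)$, and matrices whose spectra are well conditioned and not flat. At any fixed confidence level, the smallest worst-case error over all such designs and all estimators is of order

$$1\Big/\min\Big\{N,\ \sqrt{N\log(e+n/N)},\ \sqrt n\Big\}.$$

This rate is attained by rotating any one such matrix with a suitable explicit abelian group of order at most $N$. The best rate available to the MLE is $\min\{N,n\}^{-1/2}$, which is strictly slower when $1\ll N\ll n$. If $p/n\to\rho>1$ and $N/n\to\infty$, there are lists on which the MLE has the same normal limit as under a Gaussian design.

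## 1 INTRODUCTION

Estimates of the residual variance underlie standard errors, risk estimates and heritability calculations. When $p>n$ and the coefficients are not sparse, the available guarantees rest on randomness in the design. Dicker & Erdogdu (2016) made the mechanism explicit. A Gaussian design is invariant under rotations, so a fixed coefficient vector behaves like a random effect, and the random-effects MLE is consistent and asymptotically normal. They closed by asking about invariance under smaller sets of orthogonal matrices.

This paper measures how much randomness the mechanism needs. We draw the design from $N$ matrices and require accuracy for every coefficient vector. Under the conditions of Section 2, we prove:

(i) A lower bound for every such design and every estimator.

(ii) A matching upper bound, for a design that is one orbit of a finite abelian group.

(iii) Matching bounds for the MLE, with its best $N$-point design.

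(iv) Asymptotic normality of the MLE on suitable lists, when $p/n\to\rho>1$ and $N/n\to\infty$.

Table 1 gives the rates. The parametric rate costs $\log_2 n+O(1)$ random bits. For smaller $N$, one might expect an average over $N$ designs to leave an error of order $N^{-1/2}$. That is correct for the MLE, but the optimal error can be as small as $N^{-1}$.

*Table 1: Order of the error at a fixed confidence level, optimized over $N$-point designs.*

| | $N\le\log n$ | $\log n\le N\le n$ | $N\ge n$ |
|---|---|---|---|
| Best estimator | $N^{-1}$ | $\{N\log(en/N)\}^{-1/2}$ | $n^{-1/2}$ |
| MLE | $N^{-1/2}$ | $N^{-1/2}$ | $n^{-1/2}$ |

### 1.1 Related Work

The two ends of the range are known. For a fixed design ($N=1$), impossibility results appear in Verzelen & Gassiat (2018, Proposition 5.1) and Azriel (2019). For Gaussian designs, root-$n$ estimators were given by Dicker (2014), Dicker & Erdogdu (2016) and Janson et al. (2017), and Verzelen & Gassiat (2018) proved that this rate is optimal. Hu & Li (2022) extended the analysis of the MLE to independent symmetric sub-Gaussian entries. These positive results use $np$ independent entries. We know of no earlier rates in terms of the number of possible designs.

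Our rate is the reciprocal of Spencer's (1985) discrepancy bound for $N$ vectors in $[-1,1]^n$. We do not use that theorem, but the lower bound requires keeping a random combination of $N$ matrices small. Other links between discrepancy and Fisher information are developed by Smirnov & Vershynin (2026) and Akbas & Sra (2026).

Several ingredients have earlier sources. The lower bound is in the spirit of the van Trees inequality (Gill & Levit, 1995) and uses the trace method of Ahlswede & Winter (2002). Our estimator contrasts large and small singular values, as in Janson et al. (2017). It adds artificial noise, as in Cook & Stefanski (1994), and inverts a test statistic, as in Hodges & Lehmann (1963). Its analysis uses an entropy argument of Impagliazzo et al. (2014). Replacing a distribution by a short sample from it is the device of Newman (1991), and an increment bound of Schechtman (1989) lets us do so without a logarithmic loss.

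### 1.2 Overview of the Paper

Section 2 sets out the model. Section 3 proves the lower bound, and Section 4 constructs a group and an estimator that attain it. Section 5 treats the MLE. Section 6 discusses the scope of the results.

## 2 PRELIMINARIES

We observe $(\mathbf y,X)$, where

$$\mathbf y=X\boldsymbol\beta+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim \mathcal N(0,\sigma^2I),\qquad X\sim\mu, \tag{1}$$

and the $n\times p$ matrix $X$ is independent of $\boldsymbol\epsilon$. Put $\tau^2=\|\boldsymbol\beta\|^2$. The parameter set is

$$\Theta=\{(\boldsymbol\beta,\sigma^2):\ 1\le\sigma^2\le2,\ \ 1/4\le\tau^2\le4\}.$$

Fix $K\ge3$ and assume throughout that $n\le p\le Kn$. Let $w_1\le\dots\le w_n$ be the eigenvalues of $W=XX^\top/p$, and let $q=\lceil n/K\rceil$. Write $\mathcal X_K$ for the set of matrices with

$$w_1\ge 1/K,\qquad w_n\le K,\qquad w_{n+1-q}-w_q\ge1/K. \tag{2}$$

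The first condition excludes designs such as those with repeated rows, which reveal pure noise. The last says that the spectrum is not flat. If $p/n\to\rho\in(1,\infty)$ and $K$ is large enough, a matrix with iid $\mathcal N(0,1)$ entries lies in $\mathcal X_K$ with probability tending to one (Bai & Silverstein, 2010).

Let $\mathcal M_N$ be the set of laws supported on at most $N$ matrices in $\mathcal X_K$. An estimator $T$ may depend on $\mu$ and may be randomized. For $\alpha\in(0,1)$, its error is

$$r_\alpha(T,\mu)=\inf\Big\{\delta>0:\ \sup_\Theta\mathbb P(|T-\sigma^2|>\delta)\le\alpha\Big\}.$$

Define

$$D(N,n)=\min\Big\{N,\ \sqrt{N\log(e+n/N)},\ \sqrt n\Big\}.$$

Positive constants $c,C$ depend only on $K$, and a subscript $\alpha$ allows dependence on $\alpha$ as well. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 3 A CONFOUNDING ARGUMENT

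Let $X_1,\dots,X_N$ satisfy $w_1\ge1/K$, and define

$$Q_j=pX_j^\top(X_jX_j^\top)^{-2}X_j,\qquad S=\sum_{j=1}^Nt_jQ_j,\qquad \mathbf t\in\mathbb R^N. \tag{3}$$

Then $\|Q_j\|\le K$ and $X_jQ_jX_j^\top/p=I$. Suppose that $\boldsymbol\beta\sim\mathcal N\{0,(I+S)/p\}$. Under the design $X_k$, the parameters $t_k$ and $\sigma^2$ enter the law of $\mathbf y$ only through their sum. Thus a single prior on $\mathbf t$ confounds signal with noise under all $N$ designs.

The scale of the $t_j$ is limited by the need for $I+S$ to be a covariance matrix. We therefore truncate the spectrum of $S$. Truncation leaks information, but only in proportion to the number of eigenvalues affected.

**Theorem 1.** *Assume (1) and $n\le p\le Kn$, and let $X_1,\dots,X_N$ satisfy $w_1\ge1/K$. For every design law $\mu$, every estimator $T$ and every $\delta>0$,*

$$\inf_\Theta\mathbb P(|T-\sigma^2|\le\delta)\ \le\ 1-\mu\{X_1,\dots,X_N\}+C\delta D(N,n)+8/p.$$

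*Proof.* **The prior.** Choose a smooth odd function $R$ with $0\le R'\le1$, such that $R=0$ on $[-1/4,1/4]$ and $R'=1$ outside $[-1/2,1/2]$. The eigenvalues of

$$\Gamma=I+S-R(S)$$

lie in $[1/2,3/2]$. Let the $t_j$ be iid with density $s^{-1}\cos^2\{\pi t/(2s)\}$ on $[-s,s]$, where $s$ is chosen below. This density has Fisher information $\pi^2/s^2$. Independently, give $v=\sigma^2$ a density of the same form on $[1,2]$, with Fisher information $4\pi^2$. Given these variables, let $\boldsymbol\beta\sim\mathcal N(0,\Gamma/p)$. By Chebyshev's inequality for $\chi^2_p$, the prior probability of $\Theta$ is at least $1-8/p$.

**Reduction to a derivative.** Condition on $X=X_k$. Given $(\mathbf t,v)$, the response is centered Gaussian with covariance $\Sigma=X_k\Gamma X_k^\top/p+vI$. Let $f$ be the joint density of $(\mathbf t,v,\mathbf y)$, and put $\partial=\partial_v-\partial_{t_k}$.

Fix $\mathbf y$, $t_k+v$, the other $t_j$, and any randomization in $T$. Along the remaining line $T$ is constant and $f$ has compact support, so $\sup f\le\frac12\int|\partial f|\,dv$. Integrating over the fixed variables gives

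$$\mathbb P(|T-v|\le\delta\mid X=X_k)\le\delta\int|\partial f|. \tag{4}$$

**The information leaked by truncation.** By (3), $\partial\Sigma=X_kEX_k^\top/p$, where $E=\partial_{t_k}R(S)$. Let $\nu$ count the eigenvalues of $S$ outside $[-1/4,1/4]$. In an eigenbasis of $S$, each entry of $E$ is the corresponding entry of $Q_k$ times a divided difference of $R$ (Bhatia, 1997, Section V.3). The divided differences lie in $[0,1]$ and vanish when both eigenvalues are in $[-1/4,1/4]$. Hence $\|E\|_F^2\le2K^2\nu$.

Since $\Sigma\succeq X_kX_k^\top/(2p)$, the Fisher information of $\mathbf y$ in the direction $\partial$ is

$$\tfrac12\|\Sigma^{-1/2}(\partial\Sigma)\Sigma^{-1/2}\|_F^2\le2\|E\|_F^2\le4K^2\nu.$$

The product rule and the Cauchy–Schwarz inequality now give

$$\int|\partial f|\le2\pi+\pi/s+2K\sqrt{\mathbb E\nu}. \tag{5}$$

**The three bounds.** If $s=1/(4KN)$, then $\nu=0$ and (5) is at most $CN$.

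For general $s$, symmetry of $t_j$ gives $\mathbb Ee^{ut_jQ_j}\preceq e^{u^2s^2K^2/2}I$. Repeated use of the Golden–Thompson inequality yields $\mathbb E\operatorname{tr}e^{uS}\le pe^{u^2s^2K^2N/2}$ for all real $u$. Optimizing over $u$,

$$\mathbb E\nu\le2p\exp\{-1/(32s^2K^2N)\}.$$

Take $s^{-2}=32K^2N\log(e+p/N)$. Then $\mathbb E\nu\le2N$, and (5) is at most $C\sqrt{N\log(e+n/N)}$.

Finally, (4) also holds with $\partial=\partial_v$. The information in that direction is $\frac12\operatorname{tr}\Sigma^{-2}\le n/2$, which gives the bound $C\sqrt n$.

In each case the prior does not depend on $k$. Averaging over $X$ and allowing for the prior mass outside $\Theta$ proves the theorem. ∎

The law $\mu$ in Theorem 1 need not be discrete. If some estimator is root-$n$ consistent uniformly on $\Theta$, then every collection of $o(n)$ matrices with $w_1\ge1/K$ must have probability $o(1)$.

## 4 A FINITE GROUP COUPLING

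### 4.1 The Group and the Estimator

Fix $X_0\in\mathcal X_K$, with singular value decomposition $X_0=\sum_j\sqrt{pw_j}\,\mathbf u_j\mathbf r_j^\top$. We take $X=X_0U$, with $U$ uniform on a finite group. As in the coupling of Dicker & Erdogdu (2016), this amounts to the fixed design $X_0$ with the random effect $U\boldsymbol\beta$.

The construction uses an integer $m\ge1$ and a power of two $H=2^d$. Put $B=\lfloor q/(m2^m)\rfloor$. We will choose $m$ and $H$ so that

$$B\ge\max\{m,H\}. \tag{6}$$

Label $Bm2^m$ of the indices $j$ by triples

$$(b,x,l)\in\{1,\dots,B\}\times\{-1,1\}^m\times\{1,\dots,m\}.$$

Use indices $j\le q$ when $x_1=1$, and indices $j>n-q$ when $x_1=-1$. We call $b$ a block and $(b,x)$ a cell. Choose $h_1,\dots,h_B\in\mathbb F_2^d$ with no value repeated more than $2B/H$ times.

For $(i,a)\in\mathbb Z_m\times\mathbb F_2^d$, let $U_{i,a}$ permute the labeled vectors $\mathbf r_j$ by

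$$(b,x,l)\mapsto\big(b,\ (-1)^{a\cdot h_b}(x_{1+i},\dots,x_{m+i}),\ l\big), \tag{7}$$

with subscripts taken modulo $m$. Let $U_{i,a}$ fix the orthogonal complement of these vectors. The matrices $U_{i,a}$ form an abelian group $G$ of order at most $mH$.

Put $e_j=K-1/w_j\in[0,K]$. With independent standard Brownian motions $\xi_j$, define

$$z_j(v)=\mathbf u_j^\top\mathbf y/\sqrt{w_j}+\sqrt{e_j}\,\xi_j(v),\qquad 1\le v\le2.$$

Given $U$, these processes are independent, with means $\sqrt p\,\mathbf r_j^\top U\boldsymbol\beta$ and variances $\sigma^2/w_j+ve_j$. At $v=\sigma^2$, all the variances equal $K\sigma^2$. For larger $v$ the cells with $x_1=1$ are the less noisy ones, and for smaller $v$ they are the noisier ones.

We locate the crossing by looking at cells with small energy. Let $\lambda=\kappa m$, where $\kappa\in(0,1)$ will depend only on $K$ and $\alpha$. Define

$$F_{b,x}(v)=\frac1m\sum_lz_{b,x,l}(v)^2,\qquad \pi_{b,x}(v)=\frac{e^{-\lambda F_{b,x}(v)}}{\sum_{x'}e^{-\lambda F_{b,x'}(v)}},$$

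$$\psi_b(v)=\sum_xx_1\pi_{b,x}(v),\qquad \Psi(v)=\frac1B\sum_b\psi_b(v).$$

The estimator is

$$T=1+\int_1^2\mathbf 1\{\Psi(v)<0\}\,dv. \tag{8}$$

The two factors of the group have different roles. The sign changes make the mean of $\Psi(\sigma^2)$ of order $H^{-1/2}$. The cyclic shifts keep most $\psi_b(\sigma^2)$ away from $\pm1$, so that the mean of $\Psi$ has slope of order $m$. The resulting error is of order $1/(m\sqrt H)$, which improves on $(mH)^{-1/2}$ by a factor $\sqrt m$.

### 4.2 Balance and Slope

Define

$$M(v)=\mathbb E\{\Psi(v)\mid U\},\qquad V(v)=\frac1B\sum_b\mathbb E\{\psi_b(v)^2\mid U\},\qquad \bar F_b=2^{-m}\sum_xF_{b,x}.$$

The squared means of the $z_j$ sum to at most $4p$, their variances are at most $2K$, and $Bm2^m\ge q/2$. Therefore

$$\frac1B\sum_b\mathbb E\{\bar F_b(v)\mid U\}\le C,\qquad1\le v\le2. \tag{9}$$

**Lemma 1.** *For every parameter in $\Theta$, $\mathbb EM(\sigma^2)^2\le2/H$ and $\mathbb EV(\sigma^2)\le C\kappa$.*

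*Proof.* Let $F^\circ$ and $\pi^\circ$ be the energies and weights computed from independent variables $z_j^\circ\sim\mathcal N(\sqrt p\,\mathbf r_j^\top\boldsymbol\beta,K\sigma^2)$. Put $\phi_{b,i}=\sum_xx_{1+i}\pi^\circ_{b,x}$. Because the variances are equal at $v=\sigma^2$, (7) shows that, given $U=U_{i,a}$,

$$\psi_b(\sigma^2)\overset{\mathcal D}{=}(-1)^{a\cdot h_b}\phi_{b,i}.$$

The law of $\phi_{b,i}$ does not involve $a$, and $|\phi_{b,i}|\le1$. Orthogonality of characters gives

$$\mathbb EM(\sigma^2)^2\le B^{-2}\sum_{h\in\mathbb F_2^d}|\{b:h_b=h\}|^2\le2/H.$$

For the second claim, apply Pinsker's inequality to each marginal of $\pi_b^\circ$ and use subadditivity of entropy. This gives

$$\frac12\sum_i\phi_{b,i}^2\le\sum_x\pi^\circ_{b,x}\log(2^m\pi^\circ_{b,x})\le-\log\Big(2^{-m}\sum_xe^{-\lambda F^\circ_{b,x}}\Big)\le\lambda\bar F^\circ_b.$$

The last two steps use $F^\circ\ge0$ and Jensen's inequality. Divide by $m$, take expectations, average over $b$, and apply (9). ∎

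**Lemma 2.** *Let $\gamma=K^{-3}$. For every parameter in $\Theta$, every $U\in G$ and $1\le v\le v'\le2$,*

$$M'(v)\ge\lambda\big[\tfrac\gamma2\{1-V(v)\}-C\kappa\big],\qquad |V'(v)|\le C\lambda,\qquad M(v')\ge M(v)-C\kappa.$$

*Proof.* Condition on $U$, fix a block, and drop its index. The generator of $z(v)$ is $\mathcal L=\frac12\sum_je_j\partial_j^2$. Direct differentiation gives

$$\frac{\partial\psi}{\partial F_x}=-\lambda\pi_x(x_1-\psi),\qquad \frac{\partial^2\psi}{\partial F_x^2}=\lambda^2(1-2\pi_x)\pi_x(x_1-\psi).$$

With $\bar e_x=m^{-1}\sum_le_{x,l}$, we have

$$\mathcal L\psi=\sum_x\frac{\partial\psi}{\partial F_x}\bar e_x+\frac2{m^2}\sum_x\frac{\partial^2\psi}{\partial F_x^2}\sum_le_{x,l}z_{x,l}^2. \tag{10}$$

Let $\pi^\pm$ be $\pi$ conditioned on $x_1=\pm1$. On these two halves of the cube,

$$\pi_x(x_1-\psi)=\pm\tfrac12(1-\psi^2)\pi_x^\pm.$$

By (2), every $e_j$ on the negative half exceeds every $e_j$ on the positive half by at least $\gamma$. So the first term of (10) lies between $\lambda\gamma(1-\psi^2)/2$ and $\lambda K/2$.

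The weights decrease with $F_x$, so the $\pi^\pm$-average of $F$ is at most its unweighted average on the same half. Hence

$$\sum_x\pi_x|x_1-\psi|F_x\le(1-\psi^2)\bar F.$$

The second term of (10) is thus at most $2K\kappa\lambda(1-\psi^2)\bar F$ in absolute value. Since $\pi_x|x_1-\psi|\le1/2$, the same inequality gives $\sum_je_j(\partial_j\psi)^2\le2K\kappa\lambda\bar F$. Consequently,

$$\mathcal L\psi\ge\lambda(1-\psi^2)(\gamma/2-2K\kappa\bar F),\qquad |\mathcal L(\psi^2)|\le C\lambda(1+\bar F). \tag{11}$$

The derivatives of $\psi$ grow at most polynomially, so Dynkin's formula applies. With (9) and (11), it proves the first two claims.

For the third, stop the block at the first time in $[v,v']$ at which $\bar F\ge\gamma/(4K\kappa)$. By (11), the stopped process $\psi$ is a bounded submartingale. The process $\bar F$ is a nonnegative submartingale, so Doob's inequality bounds the probability of stopping by $C\kappa\,\mathbb E\bar F(2)$. Since $|\psi|\le1$,

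$$\mathbb E\psi(v')\ge\mathbb E\psi(v)-C\kappa\,\mathbb E\bar F(2).$$

Average over the blocks and use (9). ∎

### 4.3 The Optimal Rate

**Theorem 2.** *Assume (1) and $n\le p\le Kn$. Let $\alpha\in(0,1)$, $N\ge1$ and $X_0\in\mathcal X_K$. There are an abelian group $G$ of at most $N$ orthogonal matrices and a randomized estimator $T$ such that*

$$r_\alpha(T,\mu)\le C_\alpha/D(N,n),$$

*where $\mu$ is the law of $X_0U$ with $U$ uniform on $G$.*

*Proof.* Assume (6) for now, and take $\kappa$ sufficiently small in terms of $K$ and $\alpha$. By Lemma 1 and Markov's inequality, with probability at least $1-\alpha/2$ over $U$,

$$V(\sigma^2)\le1/4,\qquad |M(\sigma^2)|\le\zeta:=\sqrt{8/(\alpha H)}.$$

Fix such a $U$. By Lemma 2, $V\le1/2$ and $M'\ge\gamma\lambda/8$ on the part of $[1,2]$ within $c/\lambda$ of $\sigma^2$. Here $c$ does not depend on $\kappa$. Outside that window, the third inequality of Lemma 2 shows that at most $C\kappa$ of the accumulated change is lost. For small $\kappa$, there is therefore a constant $c_1=c_1(K)>0$ with

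$$\operatorname{sign}(v-\sigma^2)\{M(v)-M(\sigma^2)\}\ge2c_1\min\{\lambda|v-\sigma^2|,1\},\qquad1\le v\le2.$$

Suppose that $H\ge H_0:=\lceil8/(\alpha c_1^2)\rceil$, so that $\zeta\le c_1$. Whenever $|v-\sigma^2|\ge\zeta/(c_1\lambda)$, we get

$$\operatorname{sign}(v-\sigma^2)M(v)\ge c_1\min\{\lambda|v-\sigma^2|,1\}.$$

The blocks are independent given $U$. For these $v$, Hoeffding's inequality gives

$$\mathbb P\{(v-\sigma^2)\Psi(v)\le0\mid U\}\le\exp\big[-\tfrac12c_1^2B\min\{\lambda^2(v-\sigma^2)^2,1\}\big].$$

By (8), $|T-\sigma^2|$ is at most the measure of the set where $(v-\sigma^2)\Psi(v)\le0$. Integrating over $v$ and using (6),

$$\mathbb E(|T-\sigma^2|\mid U)\le\frac{2\zeta}{c_1\lambda}+\frac C{\lambda\sqrt B}+e^{-c_1^2B/2}\le\frac{C_\alpha}{m\sqrt H}.$$

Markov's inequality now gives $r_\alpha(T,\mu)\le C_\alpha/(m\sqrt H)$.

It remains to choose $m$ and $H$. We may assume $N\le n$, because $D(N,n)\le D(n,n)$. We may also assume that $N$ exceeds a large constant depending on $K$ and $\alpha$, since otherwise the trivial group and $T=3/2$ suffice. Put

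$$N'=\frac N{4K},\qquad m=\min\Big\{\big\lceil\tfrac12\log(e+n/N)\big\rceil,\ \big\lfloor N'/(2H_0)\big\rfloor\Big\},$$

and let $H$ be the largest power of two not exceeding $N'/m$. Then $H\ge H_0$, $mH\le N'$ and $2^m\le4\sqrt{n/N}$. It follows that $mH2^m\le n/K$ and, as $n$ is large, that $m^22^m\le n/K$. So (6) holds. Finally, $m\sqrt H\ge\sqrt{mN'/2}\ge c_\alpha D(N,n)$. ∎

Theorems 1 and 2 together give the main result.

**Corollary 1.** *Under (1), for $n\ge C_\alpha$, $n\le p\le Kn$ and every $N\ge1$,*

$$\frac{c_\alpha}{D(N,n)}\le\inf_{\mu\in\mathcal M_N}\inf_Tr_\alpha(T,\mu)\le\frac{C_\alpha}{D(N,n)}.$$

## 5 THE MAXIMUM LIKELIHOOD ESTIMATOR

### 5.1 Stability of the Likelihood

In this section, $y_1,\dots,y_n$ are the coordinates of $\mathbf y$ in an ordered eigenbasis chosen as a measurable function of $W$. Put $\mathbf a_i=(1,w_i)^\top$. The MLE $(\hat\sigma^2,\hat\tau^2)$ minimizes

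$$\Lambda(\boldsymbol\vartheta)=\frac1n\sum_i\Big\{\log(\mathbf a_i^\top\boldsymbol\vartheta)+\frac{y_i^2}{\mathbf a_i^\top\boldsymbol\vartheta}\Big\},\qquad\boldsymbol\vartheta\in[0,\infty)^2\setminus\{0\},$$

with ties broken as a function of $(\mathbf y,W)$. Put $\hat\eta^2=\hat\tau^2/\hat\sigma^2$. This is the estimator of Dicker & Erdogdu (2016), with $\hat\eta^2=\infty$ allowed so that a minimizer exists for every $\mathbf y\ne0$.

For $\boldsymbol\theta=(\sigma^2,\tau^2)\in[1,2]\times[1/4,4]$, define

$$\Delta(\mathbf y)=\max_{j\le n}\Big|\frac1n\sum_{i\le j}(y_i^2-\mathbf a_i^\top\boldsymbol\theta)\Big|.$$

The Cauchy–Schwarz inequality and Doob's $L^2$ inequality give, respectively,

$$|\Delta(\mathbf y)-\Delta(\mathbf y')|\le\|\mathbf y-\mathbf y'\|(\|\mathbf y\|+\|\mathbf y'\|)/n, \tag{12}$$

$$\mathbb E\Delta(\mathbf y)\le C/\sqrt n\quad\text{if }\mathbf y\sim\mathcal N(0,\sigma^2I+\tau^2W). \tag{13}$$

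**Lemma 3.** *Let $X\in\mathcal X_K$. Then $|\hat\sigma^2-\sigma^2|\le C\Delta(\mathbf y)$ for all $\mathbf y\neq0$. There is also $c_0=c_0(K)>0$ such that $\hat\sigma^2$ is continuously differentiable on $\{\Delta<c_0\}$, where*

$$\big\|\tfrac n2\nabla\hat\sigma^2-A\mathbf y\big\|\le C\sqrt n\,\Delta(\mathbf y).$$

*The matrix $A$ depends only on $(W,\boldsymbol\theta)$ and satisfies $\|A\|\le C$ and $\operatorname{tr}A=n$.*

*Proof.* Minimizing $\Lambda$ along rays shows that $\hat\sigma^2+\hat\tau^2w_1\le\|\mathbf y\|^2/n\le\hat\sigma^2+\hat\tau^2w_n$. In particular $\hat\sigma^2\le C+\Delta$, which proves the first claim when $\Delta\ge c_0$.

Suppose that $\Delta<c_0\le1/2$. The same inequalities confine all minimizers to a set $\{c\le\vartheta_1+\vartheta_2\le C\}$, which we take to contain a fixed neighborhood of $\boldsymbol\theta$. Let $\bar\Lambda$ be $\Lambda$ with $y_i^2$ replaced by $\mathbf a_i^\top\boldsymbol\theta$. On this set, $\Lambda-\bar\Lambda$ and its first two derivatives have the form $n^{-1}\sum_ig(w_i)(y_i^2-\mathbf a_i^\top\boldsymbol\theta)$, with $g$ uniformly bounded and Lipschitz. Summation by parts shows that they are $O(\Delta)$.

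Condition (2) implies $n^{-1}\sum_i\mathbf a_i\mathbf a_i^\top\succeq cI$. Hence, on the same set,

$$\bar\Lambda(\boldsymbol\vartheta)-\bar\Lambda(\boldsymbol\theta)\ge c\|\boldsymbol\vartheta-\boldsymbol\theta\|^2,\qquad J:=\nabla^2\bar\Lambda(\boldsymbol\theta)=\frac1n\sum_i\frac{\mathbf a_i\mathbf a_i^\top}{(\mathbf a_i^\top\boldsymbol\theta)^2}\succeq cI.$$

Every minimizer is therefore within $C\sqrt\Delta$ of $\boldsymbol\theta$. For small $c_0$, $\Lambda$ is strongly convex on a fixed ball around $\boldsymbol\theta$. The minimizer $\hat{\boldsymbol\vartheta}$ is then unique and interior, and $\|\hat{\boldsymbol\vartheta}-\boldsymbol\theta\|\le C\|\nabla\Lambda(\boldsymbol\theta)\|\le C\Delta$. The implicit function theorem gives

$$\frac{\partial\hat{\boldsymbol\vartheta}}{\partial y_i}=\frac{2y_i}n\,\frac{\{\nabla^2\Lambda(\hat{\boldsymbol\vartheta})\}^{-1}\mathbf a_i}{(\mathbf a_i^\top\hat{\boldsymbol\vartheta})^2}=\frac{2y_i}n\Big\{\frac{J^{-1}\mathbf a_i}{(\mathbf a_i^\top\boldsymbol\theta)^2}+O(\Delta)\Big\}.$$

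Take $A$ diagonal in the eigenbasis, with $A_{ii}=(J^{-1}\mathbf a_i)_1/(\mathbf a_i^\top\boldsymbol\theta)^2$. The first entry of each $\mathbf a_i$ is one, so $\operatorname{tr}A=n(J^{-1}J)_{11}=n$. ∎

### 5.2 A Lower Bound for the MLE

The estimator (8) gains by concentrating on a small fraction of the data. Lemma 3 shows that the MLE responds only to averages. To mislead it, the matrix $S$ in (3) need only be small in a typical direction, and this permits $t_j$ of order $N^{-1/2}$.

**Theorem 3.** *Assume (1), $n\ge C_\alpha$ and $n\le p\le Kn$. For every $\mu\in\mathcal M_N$,*

$$r_\alpha(\hat\sigma^2,\mu)\ge c_\alpha\min\{N,n\}^{-1/2}.$$

*Proof.* Theorem 1 gives the bound $c_\alpha n^{-1/2}$, so it remains to prove the bound $c_\alpha N^{-1/2}$. Form (3) from the support of $\mu$. Let the $t_j$ be iid uniform on $[-s,s]$, where $s=\kappa/\sqrt N$ and $\kappa\in(0,1)$. Take $\sigma^2=1$ and $\boldsymbol\beta=(I+S)\mathbf z/\sqrt p$, with an independent $\mathbf z\sim\mathcal N(0,I)$.

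Condition on $X=X_k$, and define $\Delta$ and $A$ using $\boldsymbol\theta=(1,1)$. Put

$$\mathbf y^\circ=X_k\mathbf z/\sqrt p+\boldsymbol\epsilon,\qquad \mathbf g=\partial\mathbf y/\partial t_k=W^{-1}X_k\mathbf z/\sqrt p.$$

The Gaussian quadratic form $\mathbf g^\top A\mathbf y^\circ$ has mean $\operatorname{tr}A=n$ and variance at most $Cn$. Also,

$$\mathbb E\Big\|\sum_{j\ne k}t_jQ_j\mathbf z\Big\|^2\le s^2\sum_j\|Q_j\|_F^2\le\kappa^2K^2n.$$

Fix a sufficiently small $c_2=c_2(K)>0$. By these bounds and (13), the event

$$\sup_{|t_k|\le s}\|S\mathbf z\|\le c_2\sqrt n,\qquad\Delta(\mathbf y^\circ)\le c_2,\qquad\big|\|\mathbf z\|^2/p-1\big|\le c_2,\qquad\mathbf g^\top A\mathbf y^\circ\ge3n/4$$

has probability at least $1-C(\kappa+n^{-1/2})$. It does not involve $t_k$.

On this event $\|\mathbf g\|\le C\sqrt n$. For all $t_k\in[-s,s]$ we also have $(\boldsymbol\beta,1)\in\Theta$, $\|\mathbf y-\mathbf y^\circ\|\le Cc_2\sqrt n$ and, by (12), $\Delta(\mathbf y)\le Cc_2<c_0$. Lemma 3 gives

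$$\partial\hat\sigma^2/\partial t_k\ge3/2-Cc_2\ge1.$$

So $|\hat\sigma^2-1|\le\delta$ for at most a fraction $\delta/s$ of the values of $t_k$. Averaging over the remaining variables and over $k$,

$$\inf_\Theta\mathbb P(|\hat\sigma^2-\sigma^2|\le\delta)\le\delta\sqrt N/\kappa+C(\kappa+n^{-1/2}).$$

For small $\kappa$, large $n$ and $\delta=c_\alpha/\sqrt N$, the right side is below $1-\alpha$. ∎

### 5.3 Attainment and Asymptotic Normality

Let $\mu$ be a law on $\mathcal X_K$ that is rotationally invariant, meaning that $XU\overset{\mathcal D}=X$ for every orthogonal $U$. Draw $X_1,\dots,X_N$ independently from $\mu$, and let $\mu_N$ be their empirical law. Once drawn, the list is fixed and $\boldsymbol\beta$ may depend on it. We therefore need a bound that is uniform over $\boldsymbol\beta$.

**Lemma 4.** *Let $h(X,\boldsymbol\beta)$ be $L$-Lipschitz in $\boldsymbol\beta$ on a sphere $\|\boldsymbol\beta\|=\tau\le2$, with $h(XU,\boldsymbol\beta)=h(X,U\boldsymbol\beta)$ for all orthogonal $U$. Let $\bar h(X)$ be its average over the sphere. With probability at least $1-2e^{-p}$,*

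$$\sup_{\|\boldsymbol\beta\|=\tau}\Big|\frac1N\sum_k\{h(X_k,\boldsymbol\beta)-\bar h(X_k)\}\Big|\le\frac{CL}{\sqrt N}.$$

*Proof.* We follow Schechtman (1989). Write two points of the sphere as $\mathbf a\pm\mathbf b$, with $\mathbf a\perp\mathbf b$. The corresponding increment of $h$ has the law of

$$h(X,U\mathbf a+U\mathbf b)-h(X,U\mathbf a-U\mathbf b),$$

where $U$ is an independent Haar orthogonal matrix. Given $X$ and $U\mathbf a$, this is an odd $2L$-Lipschitz function of $U\mathbf b$, which is uniform on the sphere of radius $\|\mathbf b\|$ in $(U\mathbf a)^\perp$. By concentration on the sphere, the increment is centered and has sub-Gaussian norm at most $CL\|\mathbf b\|/\sqrt p$.

The increments of $Z(\boldsymbol\beta)=N^{-1}\sum_kh(X_k,\boldsymbol\beta)$ thus have sub-Gaussian norm at most $L'\|\boldsymbol\beta-\boldsymbol\beta'\|$, where $L'=CL/\sqrt{pN}$. The entropy integral of the sphere is at most $C\sqrt p$. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) then bounds the oscillation of $Z$ by $CL'(\sqrt p+u)$ with probability at least $1-2e^{-u^2}$. Take $u=\sqrt p$, and note that the average of $Z$ over the sphere is $N^{-1}\sum_k\bar h(X_k)$. ∎

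**Theorem 4.** *Assume (1) and $n\le p\le Kn$, and let $\mu$ be a rotationally invariant law on $\mathcal X_K$. With probability at least $1-C/n$ over the list, both of the following hold:*

$$\sup_\Theta\mathbb E_{\mu_N}|\hat\sigma^2-\sigma^2|\le C\min\{N,n\}^{-1/2}, \tag{14}$$

$$\sup_\Theta\sup_{u_1,u_2}\big|(\mathbb P_{\mu_N}-\mathbb P_\mu)(\hat\sigma^2\le u_1,\ \hat\eta^2\le u_2)\big|\le C\big(\sqrt{n/N}+1/n\big). \tag{15}$$

*Proof.* First restrict $\boldsymbol\theta=(\sigma^2,\tau^2)$ to a grid of mesh $n^{-2}$, which has $O(n^4)$ points.

For (14), take $h(X,\boldsymbol\beta)=\mathbb E_{\boldsymbol\epsilon}\Delta(X\boldsymbol\beta+\boldsymbol\epsilon)$. By (12), Lemma 4 applies with $L=C$. As in Dicker & Erdogdu (2016), couple the uniform vector $\tau\mathbf z/\|\mathbf z\|$ with the Gaussian vector $\tau\mathbf z/\sqrt p$. Their mean squared distance is at most $C/p$, so (12) and (13) give $\bar h(X)\le C/\sqrt n$. Lemmas 3 and 4 now give (14) at each grid point.

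For (15), take $h(X,\boldsymbol\beta)=\mathbb P_{\boldsymbol\epsilon}\{(\hat\sigma^2,\hat\eta^2)\in\mathcal Q\}$, where $\mathcal Q$ is a quadrant. The MLE depends only on $(\mathbf y,W)$, so $h$ has the required invariance. Pinsker's inequality gives $L=C\sqrt n$. The variables $\bar h(X_k)$ are iid in $[0,1]$, and their mean is $\mathbb P_\mu\{(\hat\sigma^2,\hat\eta^2)\in\mathcal Q\}$ for every $\boldsymbol\beta$ of norm $\tau$. By Lemma 4 and Hoeffding's inequality, the two probabilities of $\mathcal Q$ differ by at most $C\sqrt{n/N}$, uniformly on the sphere, except on an event of probability $4e^{-p}$.

At each grid point, use the marginal quantiles under $\mu$ to choose $O(n^2)$ quadrants, with open or closed sides. They can be chosen so that every quadrant lies between two of them whose probabilities under $\mu$ differ by at most $2/n$. A union bound over the grid and these quadrants gives a total failure probability of at most $Cn^6e^{-p}\le C/n$.

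Finally, move an arbitrary parameter to the grid by changing $\sigma^2$ and rescaling $\boldsymbol\beta$. This changes $\mathbb E_{\boldsymbol\epsilon}\Delta$ by $O(n^{-2})$. It changes the law of $\mathbf y$ given $X$ by $O(n^{-3/2})$ in total variation. Both errors are absorbed in (14) and (15). ∎

Taking $\mu$ to be the law of $X_0U$ with $U$ Haar, Theorem 3 and (14) determine the best rate for the MLE.

**Corollary 2.** *Under the conditions of Corollary 1,*

$$c_\alpha\min\{N,n\}^{-1/2}\le\inf_{\mu\in\mathcal M_N}r_\alpha(\hat\sigma^2,\mu)\le C_\alpha\min\{N,n\}^{-1/2}.$$

Now let $p/n\to\rho\in(1,\infty)$, fix $(\sigma^2,\tau^2)\in[1,2]\times[1/4,4]$, and put $\eta^2=\tau^2/\sigma^2$. Under the iid Gaussian design, $\sqrt n(\hat\sigma^2-\sigma^2,\hat\eta^2-\eta^2)$ has a centered normal limit (Dicker & Erdogdu, 2016, Theorem 2 and Section 5.1). For large $K$, conditioning that design on $\mathcal X_K$ preserves rotational invariance and changes its law by $o(1)$ in total variation. Applying (15) gives the last result.

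**Corollary 3.** *If $p/n\to\rho\in(1,\infty)$ and $N/n\to\infty$, there are deterministic lists of $N$ matrices with the following property. When $X$ is uniform on the list, $\sqrt n(\hat\sigma^2-\sigma^2,\hat\eta^2-\eta^2)$ has the same normal limit as under the Gaussian design, along every parameter sequence in $\Theta$ with $(\sigma^2,\tau^2)$ fixed.*

## 6 DISCUSSION

The link between fixed and random effects needs little randomness. When $p/n\to\rho>1$, the Gaussian limit theory for the MLE survives with $\log_2n+\omega(1)$ random bits. With $\log_2n-\omega(1)$ bits, no estimator is uniformly root-$n$ consistent on any well-conditioned design. For $1\ll N\ll n$, the MLE is not rate optimal, however its design is chosen.

The results have three limits of scope. First, the improvement over $N^{-1/2}$ holds at each fixed confidence level, and it cannot hold in root mean square. Some matrix in the list has probability at least $1/N$, and Theorem 1 applied to that matrix alone forces a worst-case mean squared error of at least $c/N$ for large $n$. Second, the group in Theorem 2 is adapted to the singular vectors of $X_0$. We make no claim for a prescribed group, such as the permutations of the predictors. Third, the upper bounds concern designs that can be chosen, whereas Theorem 1 applies to any design law. Sharp constants in the boundary regime $N\asymp n$ remain open.
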